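# Base polytopes of posets: Two dichotomies for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrader, Schulz and Wambach showed that the base polytope $B(P,g)$ has an explicit linear description and a greedy algorithm if the poset $P$ is series–parallel and the supermodular function $g$ is compatible. We study what remains without these hypotheses. Our main theorem concerns functions obtained by applying a fixed $C^4$ function $\Phi$ of several variables, with entrywise nonnegative and nowhere vanishing Hessian, to a sum of positive resource vectors. If $\Phi$ is, up to an affine term, a square or an exponential of a linear form, then a linear description and a greedy algorithm exist for all series–parallel posets. For every other efficiently computable $\Phi$ of this kind, optimization is strongly NP-hard already on disjoint chains. For supermodular functions given by an oracle, we determine the complexity on each individual poset, up to a polynomial. As a by-product, minimizing the total weighted completion time of unit jobs is strongly NP-hard when the Hasse diagram is an arbitrarily oriented tree.

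*Keywords:* Polyhedral combinatorics; Base polytopes; Supermodular functions; Greedy algorithm; Scheduling; Complexity dichotomy

## 1. Introduction

Two greedy algorithms from the 1970s are the background of this paper. That of Edmonds [1] minimizes a linear function over the base polytope of any supermodular function, but admits no precedence constraints. That of Sidney [2] and Lawler [3] admits series–parallel precedence constraints, but is tailored to the total weighted completion time.

Schrader, Schulz and Wambach [4] joined the two. They defined the base polytope $B(P,g)$ of a poset $P$ and a supermodular function $g$. For series–parallel $P$ and *compatible* $g$ they gave a greedy algorithm and a complete linear description, the latter extending [5,6]. Compatibility is a strong condition, and their work leaves open whether it is a limitation of the method or of the problem.

Only parts of the answer have been known. Lawler's algorithm extends to exponentially discounted completion times [7,8]. Rothkopf and Smith [9] proved that linear and exponential delay costs are the only ones with a priority index rule, which does not exclude other algorithms. The hardness results of Lenstra and Rinnooy Kan [10] for chains use job-dependent data such as due dates, and that of Höhn and Jacobs [11] uses a cost function built from the input. The total weighted completion time can also be minimized on two-dimensional posets [12,13]; see [14] for the classes of posets known to be hard. Fokkink, Lidbetter and Végh [15] extend the series–parallel theory to a different submodular objective.

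We classify functions and posets. Many supermodular functions of scheduling and queueing theory have the form

$$g(I)=\Phi\Big(z+\sum_{e\in I}v_e\Big)-\Phi(z)$$

with positive resource vectors $v_e\in\mathbb R^d$. Let $\Phi$ be fixed, efficiently computable and of class $C^4$, with an entrywise nonnegative Hessian that vanishes nowhere. Our main result, Theorem 14, shows that there are only two possibilities. If $\Phi$ is a square or an exponential of a linear form, up to an affine term, then the theory of [4] holds on all series–parallel posets. In every other case, optimization is strongly NP-hard on disjoint chains. Thus, unless P = NP, the two objectives known since 1978 are the only ones in this class that any efficient algorithm can handle on series–parallel posets.

Section 2 fixes notation. In Section 3 we allow arbitrary supermodular functions and show that the complexity on a poset is governed by the number of its *critical* ideals. Section 4 extends the description and the algorithm of [4] from compatible to *collinear* functions. Section 5 provides two hard problems on chains, the first of which also yields the result on trees. In Section 6 we find one of these two problems inside every remaining function $\Phi$. Section 7 contains examples and open questions.

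## 2. Notations and definitions

Let $P=(E,<)$ be a poset with $n$ elements. An *ideal* is a downward closed subset, and a *filter* is an upward closed subset. The *prefixes* of a linear extension are its initial segments, regarded as sets. A function $g$ on the ideals, with $g(\emptyset)=0$, is *supermodular* if $g(I\cup J)+g(I\cap J)\ge g(I)+g(J)$ for all ideals $I,J$. Then

$$g(I+e)-g(I)\le g(J+e)-g(J)\tag{1}$$

whenever $I\subseteq J$, $e\notin J$, and all four sets are ideals. We write $x(S)=\sum_{e\in S}x_e$, and $\chi_S$ is the characteristic vector of $S$.

The *incidence vector* $x(L)$ of a linear extension $L=e_1\dots e_n$ has the components

$$x_{e_i}=g(\{e_1,\dots,e_i\})-g(\{e_1,\dots,e_{i-1}\}).$$

The *base polytope* $B(P,g)$ is the convex hull of these vectors [4], and $\operatorname{opt}(P,g,c)=\min\{cx:x\in B(P,g)\}$. For $g_0(I)=|I|(|I|+1)/2$, the component $x_e$ is the position of $e$. This function satisfies

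$$g_0(I\cup J)+g_0(I\cap J)-g_0(I)-g_0(J)=|I\setminus J|\,|J\setminus I|.\tag{2}$$

Suppose that a prefix $I$ is followed by $e$ and then by $e'$. Interchanging $e$ and $e'$ decreases $cx$ by

$$(c_{e'}-c_e)\,\big[g(I+e+e')-g(I+e)-g(I+e')+g(I)\big].\tag{3}$$

A *series–parallel* poset is built from singletons by parallel compositions $M'\,\|\,M''$ (disjoint union) and series compositions $M'\oplus M''$ (all of $M'$ below all of $M''$). We assume that a binary decomposition tree is given. An element outside a node $M$ of this tree is below all of $M$, above all of $M$, or incomparable with all of $M$.

A *profile* is a $C^4$ function $\Phi$ on an open box $D\subseteq\mathbb R^d$ whose Hessian $H(y)$ is, for every $y\in D$, a nonzero matrix with nonnegative entries. A vector is *positive* if all its components are. An *instance* of $\Phi$ consists of a poset $P$, weights $c$, a rational point $z\in D$, and positive rational vectors $v_e$ with $z+v(E)\in D$. It defines

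$$g(I)=\Phi(z+v(I))-\Phi(z).\tag{4}$$

For this function the bracket in (3) is an average of values $v_e^{\mathsf T}H(y)v_{e'}>0$. Hence $g$ is supermodular, even on all subsets of $E$.

A function is *efficiently computable* if its value at a rational point $y$ can be approximated within $1/N$ in time polynomial in $N$ and the size of $y$. We call $\Phi$ *hard on chains* if it is NP-hard to distinguish $\operatorname{opt}(P,g,c)\le\Theta$ from $\operatorname{opt}(P,g,c)\ge\Theta+1$, for a given rational $\Theta$, on instances of the following kind:

- $P$ is a disjoint union of chains, and $z$ is fixed;
- each $v_e$ equals $a/N$ or $b/N$, for two fixed positive integer vectors $a,b$;
- $N$ and the weights are integers of absolute value polynomial in $n$.

In particular, this is NP-hardness in the strong sense.

Our reductions first produce real weights of polynomial magnitude, a real threshold, and an inverse polynomial gap. These data are explicit expressions in $\Phi$ and its first two derivatives near $z$, with denominators that are at least inverse polynomial. For efficiently computable $\Phi$, finite differences approximate them within any inverse polynomial. The incidence vectors are bounded, so rounding and scaling give an instance of the required kind. We do not repeat this step.

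## 3. The base polytope of an arbitrary poset

Call an ideal $I$ *critical* if some maximal element of $I$ lies below some minimal element of $E\setminus I$. Let $\kappa=\kappa(P)$ be the number of critical ideals. For the weak orders treated in [4], we have $\kappa<n$.

For a covering pair $a<b$, let $\mathcal C_{ab}$ be the family of ideals $I$ such that $a$ is maximal in $I$ and $b$ is minimal in $E\setminus I$.

**Lemma 1.** *The critical ideals form the union of the families $\mathcal C_{ab}$. The members of $\mathcal C_{ab}$ are the sets $\{e:e<b\}\cup K$, where $K$ is an ideal of the subposet of elements incomparable with both $a$ and $b$.*

**Proof.** Let $a<b$ witness that $I$ is critical. An element strictly between them could lie neither in $I$ nor outside $I$, so $b$ covers $a$. For a covering pair, $I\in\mathcal C_{ab}$ means that $I$ contains everything strictly below $b$ and nothing strictly above $a$. The remaining elements are exactly those incomparable with $a$ and $b$. □

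Hence the critical ideals can be listed in time polynomial in $n$ and $\kappa$. Form an acyclic digraph on $\emptyset$, $E$ and the critical ideals, with an arc $(I,J)$ whenever $I\subsetneq J$ and $J\setminus I$ is an antichain. We attach an ordinary base polytope to each arc, as is usual in disjunctive programming.

**Theorem 2.** *Let $P$ be a poset and $g$ supermodular. Then $B(P,g)$ consists of the vectors $x=\sum_{(I,J)}y^{IJ}$ such that, for some unit flow $\lambda$ from $\emptyset$ to $E$, each $y^{IJ}$ is supported on $J\setminus I$ and satisfies*

$$y^{IJ}(S)\ge\lambda_{IJ}\,[g(I\cup S)-g(I)]\quad\text{for all }S\subseteq J\setminus I,$$

*with equality for $S=J\setminus I$. The problem $\operatorname{opt}(P,g,c)$ can be solved with $(\kappa+2)^2n^{O(1)}$ arithmetic operations and evaluations of $g$.*

**Proof.** A path from $\emptyset$ to $E$, together with arbitrary orderings of its antichains, gives a linear extension. Conversely, cut a linear extension from left to right into intervals that are antichains, each as long as possible. Suppose that the interval $J\setminus I$ is followed by $b$. Then $a<b$ for some $a\in J\setminus I$. Here $a$ is maximal in $J$ and $b$ is minimal in $E\setminus J$, so $J$ is critical. Thus every linear extension comes from a path.

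By [1], the constraints of an arc describe $\lambda_{IJ}$ times the convex hull of the incidence vectors of all orderings of $J\setminus I$ after $I$. Decomposing $\lambda$ into paths proves the description. To optimize, sort each antichain by nonincreasing weight and compute a shortest path. □

The dependence on $\kappa$ cannot be avoided for any poset.

**Theorem 3.** *Fix a poset $P$. Suppose that a randomized algorithm finds an optimal linear extension with probability at least $1/2$, for every $c\in\{0,\pm1\}^E$ and every integral supermodular function $g$ given by an oracle. Then it makes at least $\kappa/n^2-1$ oracle calls in the worst case.*

**Proof.** Assume $\kappa>0$. Choose a covering pair with $|\mathcal C_{ab}|\ge2\kappa/n^2$, and let $cx=x_b-x_a$. For $J\in\mathcal C_{ab}$, obtain $g_J$ from $g_0$ by adding $1$ to the value at $J$. By (2), $g_J$ is supermodular.

If $J-a$, $J$ and $J+b$ are prefixes of $L$, then $x_b-x_a=-1$ under $g_J$. Such an $L$ exists. Every other linear extension has $x_b-x_a\ge1$. Hence a linear extension is optimal for at most one $g_J$.

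Choose $J$ uniformly, and fix the random bits of an algorithm that makes at most $q$ calls. Its run on $g_J$ agrees with its run on $g_0$ unless $J$ is among the first $q$ sets queried in the latter. So it succeeds with probability at most $(q+1)/|\mathcal C_{ab}|$. □

Let $Q_k$ be the poset with $k+2$ elements and exactly one relation.

**Corollary 4.** *Let $\mathcal P$ be a class of posets closed under induced subposets. If some $Q_k$ is not in $\mathcal P$, then $\operatorname{opt}(P,g,c)$ is solvable in oracle polynomial time for $P\in\mathcal P$ and all supermodular $g$. Otherwise it requires exponentially many oracle calls, and it is NP-hard for explicitly given $g$.*

**Proof.** If $Q_k$ is excluded, the subposets in Lemma 1 have no antichain of size $k$. So $\kappa=O(n^{k+1})$, and Theorem 2 applies. Otherwise Theorem 3 applies, since $\kappa(Q_k)=2^k$.

For the last claim, let $a<b$ be the relation of $Q_k$, and take a graph with $m$ edges on the other elements. If $a\in I$ and $b\notin I$, let $h(I)$ be the number of edges leaving $I-a$. Otherwise let $h(I)=0$. By (2), $g=2mg_0+h$ is supermodular. If $b$ directly follows $a$, then $x_b-x_a=2m-2h(I)$ for the prefix $I$ ending with $a$. If not, then $x_b-x_a\ge2m$. Minimizing $x_b-x_a$ therefore solves Max-Cut. □

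## 4. Base polytopes of collinear functions

Let $P$ be series–parallel and let $M=M'\oplus M''$ be a node of its tree. A *junction* of $M$ is an ideal $J$ of $P$ with $J\cap M=M'$. A *series pair* $(A,B)$ of $M$ consists of a nonempty filter $A$ of $M'$ and a nonempty ideal $B$ of $M''$. For every junction $J$, both $J\setminus A$ and $J\cup B$ are ideals of $P$.

We call $g$ *collinear* if every series pair has numbers $\alpha_{AB},\beta_{AB}>0$ and $\gamma_{AB}$ such that

$$\alpha_{AB}[g(J\cup B)-g(J)]-\beta_{AB}[g(J)-g(J\setminus A)]=\gamma_{AB}\tag{5}$$

for all junctions $J$ of its node. The compatible functions of [4] satisfy (5) with $\alpha_{AB}=|A|$ and $\beta_{AB}=|B|$. For collinear $g$, consider the system

$$\begin{aligned}
\alpha_{AB}\,x(B)-\beta_{AB}\,x(A)&\ge\gamma_{AB}&&\text{for all series pairs }(A,B),\\
x(I)&\ge g(I)&&\text{for all ideals }I,\\
x(E)&=g(E).
\end{aligned}\tag{6}$$

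**Lemma 5.** *Let $g$ be supermodular and collinear. Every incidence vector $x(L)$ satisfies (6). The inequality of $(A,B)$ is tight if $A\cup B$ is an interval of $L$.*

**Proof.** The ideal inequalities follow by summing (1). Let $J$ be the shortest prefix containing $M'$. It is a junction. An element of $B$ is preceded by at least $J$ and the earlier elements of $B$. An element of $A$ is preceded by at most $J\setminus A$ and the earlier elements of $A$. Summing (1) gives

$$x(B)\ge g(J\cup B)-g(J),\qquad x(A)\le g(J)-g(J\setminus A).$$

Now apply (5). If $A\cup B$ is an interval, then $J\setminus A$ and $J\cup B$ are prefixes, and both estimates are equations. □

The next procedure follows Lawler's algorithm [3] in the primal–dual form of Goemans and Williamson [16]. The observation we need is that it works with arbitrary positive coefficients. Put $u_{AB}=\alpha_{AB}\chi_B-\beta_{AB}\chi_A$.

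**Proposition 6.** *For every $c\in\mathbb R^E$ there are a linear extension $L$ and a vector $c'$, nonincreasing along $L$, such that $c-c'$ is a nonnegative combination of vectors $u_{AB}$ for which $A\cup B$ is an interval of $L$. They can be found with $O(n^2)$ arithmetic operations and $O(n)$ evaluations of coefficients.*

**Proof.** Start with $c'=c$ and process the tree from the leaves upward. For each node $M$ we construct a linear extension of $M$, divided into consecutive blocks. We maintain that $c'$ is constant on each block and nonincreasing along the extension. We also maintain that, for each vector $u_{AB}$ subtracted so far, $A\cup B$ is an interval within a block. A leaf is a single block.

At a parallel node, merge the two lists of blocks by nonincreasing value.

At a series node $M'\oplus M''$, concatenate the lists. While $\min_{M'}c'<\max_{M''}c'$, let $A$ and $B$ be the sets where this minimum and this maximum are attained. They are a final segment of the first list and an initial segment of the second, so they form a series pair. Subtracting $\lambda u_{AB}$ raises $c'$ on $A$ and lowers it on $B$. Increase $\lambda$ from zero until the two values meet, or until one of them reaches the next value in its own list.

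The sets $A$ and $B$ only grow in this loop. If it is entered, it ends with $c'$ constant on the last set $A\cup B$, which we declare to be one block. This restores the invariants.

A node with $k\ge1$ iterations joins at least $k+1$ blocks. So there are fewer than $n$ iterations in total, and each iteration or merge takes $O(n)$ operations. □

**Theorem 7.** *Let $P$ be series–parallel and $g$ supermodular and collinear. Then (6) is a complete linear description of $B(P,g)$, and Proposition 6 yields an optimal linear extension for $\operatorname{opt}(P,g,c)$.*

**Proof.** The vector $c'$ is a multiple of $\chi_E$ plus a nonnegative combination of characteristic vectors of prefixes of $L$. By Lemma 5, $c$ is therefore a multiple of $\chi_E$ plus a nonnegative combination of normals of inequalities tight at $x(L)$. So $x(L)$ minimizes $cx$ over (6). As $c$ was arbitrary, (6) describes $B(P,g)$. □

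## 5. Two hard problems on chains

In the *cut sequencing problem* we are given disjoint chains of jobs, with integers $w_j$ and $\delta_j$ for each job. A solution is a linear extension together with a *cut*, which may be placed between two jobs or at either end. If $\pi(j)$ is the position of $j$, the cost is

$$\sum_jw_j\pi(j)+\sum_{j\text{ after the cut}}\delta_j .\tag{7}$$

Our reduction uses a convexity of completion times that also underlies the quadratic relaxations of Skutella [17].

**Lemma 8.** *Cut sequencing is strongly NP-hard.*

**Proof.** We reduce from Exact Cover by 3-Sets [18], with sets $S_1,\dots,S_k\subseteq\{1,\dots,m\}$ and characteristic vectors $\chi_i$. Let $W$ be the $m\times m$ matrix with entries $W_{uu'}=uu'+\min(u,u')$, and put

$$Q(y)=\tfrac12y^{\mathsf T}Wy=\tfrac12\Big(\sum_uu\,y_u\Big)^2+\tfrac12\sum_{t=1}^m\Big(\sum_{u\ge t}y_u\Big)^2.$$

This form is positive definite. It is integral on integer vectors, since the diagonal of $W$ is even.

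Chain $i$ begins with a *head* of $\sum_{u\in S_i}u$ jobs of weight $-1$. It ends with a *tail* containing one job of weight $u$ for each $u\in S_i$, in decreasing order. Call a solution *admissible* if all tails lie after the cut and no head is split by it. Let $X$ be the set of chains whose heads lie before the cut, and put $y=\sum_{i\in X}\chi_i$. We claim that, over the admissible solutions with a given $X$,

$$\min\sum_jw_j\pi(j)=Q(y)+\sum_{i\notin X}Q(\chi_i).\tag{8}$$

Call the negative of the weight of a prefix its *deficit*. Each chain has total weight zero, and each of its prefixes has nonnegative deficit. Hence $\sum_jw_j\pi(j)$ is the sum of the deficits of all prefixes. Regard $X$ as one group and every other chain as a group by itself. The deficit after a job is at least the deficit of its own group at that time. So the total is at least the sum of the values that the groups have alone, with equality if they are scheduled one after another. This last arrangement is admissible if $X$ comes first.

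In the group $X$, the $\ell=\sum_uu\,y_u$ head jobs come first and contribute $\ell(\ell+1)/2$. Each pair of tail jobs contributes the weight of its later member. Decreasing order is feasible and optimal for the tails, and contributes

$$\tfrac12\sum_{u,u'}\min(u,u')\,y_uy_{u'}-\tfrac12\ell .$$

The sum is $Q(y)$. The same computation gives $Q(\chi_i)$ for a single chain, which proves (8).

Now charge $\eta_i=\mathbf 1^{\mathsf T}W\chi_i-Q(\chi_i)\ge0$ for each $i\notin X$. The total becomes

$$Q(y)+\sum_{i\notin X}\mathbf 1^{\mathsf T}W\chi_i=Q(y-\mathbf 1)+\Theta_0,\qquad \Theta_0=\sum_i\mathbf 1^{\mathsf T}W\chi_i-Q(\mathbf 1).$$

It equals $\Theta_0$ if $X$ is an exact cover, and is at least $\Theta_0+1$ otherwise.

Finally, let $K=|\Theta_0|+1$. In chain $i$, set $\delta=\eta_i-K$ on the first head job, $\delta=K$ on the last head job, $\delta=-K$ on the first tail job, and $\delta=0$ elsewhere. The chain contributes $\eta_i-K$ to the second sum in (7) if the cut precedes it. It contributes $-K$ if the cut separates head from tail, and $0$ in all other cases. The first sum in (7) is nonnegative, so an inadmissible solution costs at least $-(k-1)K$.

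Thus the optimum is $\Theta=\Theta_0-kK$, attained by an admissible solution, if an exact cover exists. Otherwise it is at least $\Theta+1$. All numbers are polynomially bounded. □

Rooted trees are among the oldest tractable precedence constraints [19]. Lemma 8 shows that their orientation is essential.

**Theorem 9.** *Minimizing the total weighted completion time of unit jobs on one machine, that is, solving $\operatorname{opt}(P,g_0,c)$, is strongly NP-hard for posets whose Hasse diagram is a tree as an undirected graph.*

**Proof.** Take the instance just constructed, with $n$ jobs. Add a chain $Z$ of $N=4n\sum_j|\delta_j|$ elements, whose top element precedes the first job of every tail. The Hasse diagram is a tree. Put $c=0$ on $Z$ and $c_j=w_j+1+\delta_j/N$ on the jobs.

In a linear extension, let $\pi(j)$ be the position of $j$ among the jobs, and let $n_j$ count the elements of $Z$ before $j$. Then $x_j=\pi(j)+n_j$. We have $w_j+1=0$ on heads and $n_j=N$ on tails. Hence, up to an explicit constant,

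$$cx=\sum_jw_j\pi(j)+\frac1N\sum_j\delta_jn_j+\frac1N\sum_j\delta_j\pi(j).$$

The last term has absolute value at most $1/4$. The first two terms are the average of (7) over the $N$ cuts marked by the elements of $Z$. So the value is at least $\Theta+3/4$ if there is no exact cover. If there is one, inserting $Z$ at the cut of an optimal admissible solution gives at most $\Theta+1/4$. Scaling and adding a common constant make the weights positive integers. □

The second problem is the familiar reduction from 3-Partition with enforcer jobs (cf. [10,18]). Here the enforcers are held in place by curvature. An instance consists of integers $q_1,\dots,q_{3m}\ge2$, given in unary, with sum $mT$ and $T/4<q_i<T/2$. The question is whether they can be split into $m$ groups of sum $T$. Put $n=m(T+1)-1$.

**Lemma 10.** *Let $F,G$ be $C^2$ functions on $[0,n]$ with $F'(0)>0$, and let $r=G'/F'$. Suppose that throughout the interval*

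$$\Big|\frac{F'(t)}{F'(0)}-1\Big|\le\frac1{4n}\qquad\text{and}\qquad |r'(t)|\ge\rho>0.\tag{9}$$

*Then there are disjoint chains with $n$ jobs in total, numbers $\lambda_j,\mu_j$, and a threshold $\Theta$ with the following property. Let job $j$ cost $\lambda_jF(t)+\mu_jG(t)$ in position $t\in\{0,\dots,n-1\}$. The minimum cost of a linear extension is at most $\Theta+1/4$ if the partition exists, and at least $\Theta+3/4$ otherwise.*

**Proof.** For each $i$ take a chain of $q_i$ jobs. Its first job costs $-F(t)/F'(0)$, its last costs $F(t)/F'(0)$, and the others cost nothing. Let $S$ be the sum, over these chains, of the distance between the first and the last job. By (9), their total cost is $S$ up to a relative error of $1/(4n)$. We have $S\ge S_0=\sum_i(q_i-1)$, with equality exactly if every chain is scheduled consecutively. Note that $S_0+1\le n$.

For $k=1,\dots,m-1$ let $t_k=k(T+1)-1$, and add an isolated job with cost

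$$h_k(t)=\frac{4\sigma}{\rho F'(0)}\,\big[G(t)-r(t_k)F(t)\big],$$

where $\sigma$ is the sign of $r'$. The derivative of the bracket is $F'(t)(r(t)-r(t_k))$, and $F'(t)\ge F'(0)/2$. Integration gives $h_k(t)\ge h_k(t_k)+(t-t_k)^2$.

Let $\Theta=S_0+\sum_kh_k(t_k)$. The positions $t_k$ leave $m$ intervals of length $T$. So the partition exists exactly if some linear extension has all chains consecutive and each isolated job in its position $t_k$. Such an extension costs at most $\Theta+1/4$, and every other one costs at least $\Theta+3/4$. □

## 6. Optimization for smooth profiles

We *double* a system of chains by replacing each job $j$ with two consecutive elements $j^-<j^+$. Given positive vectors $a,b$ and $\varepsilon=1/N$, we assign the resource vector $\varepsilon a$ to $j^-$ and $\varepsilon b$ to $j^+$. A linear extension is *paired* if each $j^+$ directly follows $j^-$.

Every prefix of a linear extension contains at least as many minus elements as plus elements. If the signs alternate, induction shows that the $t$-th plus element is the partner of the $t$-th minus element.

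**Proposition 11.** *Let $\Phi$ be an efficiently computable profile whose Hessian has rank at least two at some point. Then $\Phi$ is hard on chains.*

**Proof.** The condition is open, so it holds at a rational point $z$. Write $H=H(z)$ and $h_{ab}=a^{\mathsf T}Hb$. The polynomial $h_{aa}h_{bb}-h_{ab}^2$ in $a,b$ is not identically zero, as two orthogonal eigenvectors with nonzero eigenvalues show. Fix positive integer vectors $a,b$ for which it is nonzero. Note that $h_{aa},h_{ab}>0$.

Double an instance of cut sequencing with $n$ jobs, and add an isolated element $o$ with vector $\varepsilon a$. A paired extension defines a solution, with the cut at $o$, and every solution arises in this way. Put $V_e=v_e/\varepsilon$. We first work with the quadratic function $\tilde g(I)=\frac12V(I)^{\mathsf T}HV(I)$. Its incidence vectors $\tilde x$ satisfy

$$c\tilde x=\text{const}+\sum_{e'\text{ before }e}c_e\,V_e^{\mathsf T}HV_{e'}.\tag{10}$$

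Set $c_o=0$, and determine the other weights from

$$(c_{j^-}a+c_{j^+}b)^{\mathsf T}H(a+b)=w_j,\qquad (c_{j^-}a+c_{j^+}b)^{\mathsf T}Ha=\delta_j .$$

The determinant of this system is $h_{ab}^2-h_{aa}h_{bb}\ne0$. On paired extensions, (10) now equals (7) up to a constant.

To enforce pairing, define weights $\hat c$ by $\hat c_{j^-}=-h_{ab}$, $\hat c_{j^+}=h_{aa}$ and $\hat c_o=0$. Let $N_1$ count the pairs $(i,j)$ with $i^-$ before $j^+$. Let $N_2$ be the number of minus elements before $o$ plus the number of plus elements after $o$. By (10),

$$\hat c\tilde x=\text{const}+(h_{aa}+h_{ab})h_{ab}\,N_1+h_{aa}h_{ab}\,N_2 .$$

We have $N_1\ge n(n+1)/2$, with equality exactly if the signs alternate. We have $N_2\ge n$, with equality exactly if $o$ is preceded by equally many elements of each sign. Thus $\hat c\tilde x$ is constant on paired extensions and larger by at least $h_{aa}h_{ab}$ on all others.

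Replace $c$ by $c+\Lambda\hat c$. For a sufficiently large, polynomially bounded $\Lambda$, the optimum for $\tilde g$ is the optimum of (7) plus an explicit constant.

By Taylor's theorem, $g(I)=\varepsilon\nabla\Phi(z)^{\mathsf T}V(I)+\varepsilon^2\tilde g(I)+O(\varepsilon^3n^3)$. The first term contributes the same amount to every linear extension. Hence

$$\varepsilon^{-2}cx=\text{const}+c\tilde x+O(\varepsilon n^3\|c\|_1).$$

For a polynomially bounded $N$ the error is at most $1/4$, and Lemma 8 applies. □

**Proposition 12.** *Let $\Phi$ be an efficiently computable profile. Suppose that one of the following holds for some $z\in D$ and positive vectors $a,b$.*

(i) *With $s=a+b$, the function $R(y)=s^{\mathsf T}H(y)b\,/\,s^{\mathsf T}H(y)a$ has a nonzero derivative at $z$ in direction $s$.*

(ii) *The function $\varphi(\tau)=\Phi(z+\tau a)$ satisfies $(\log\varphi'')''(0)\ne0$.*

*Then $\Phi$ is hard on chains.*

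**Proof.** By continuity and scaling, we may take $z$ rational and $a,b$ integral. In case (ii) put $b=a$ and $s=2a$. Consider an instance of 3-Partition and define

$$F(t)=\Phi(z+\varepsilon ts+\varepsilon a)-\Phi(z+\varepsilon ts),\qquad G(t)=\Phi(z+\varepsilon(t+1)s)-\Phi(z+\varepsilon ts+\varepsilon a).$$

If the pair of $j$ has position $t$ in a paired extension, then $x_{j^-}=F(t)$ and $x_{j^+}=G(t)$.

We verify (9) for $N=Cn^2$, where $C$ is a large constant. Below, $o(1)$ refers to $\varepsilon n\to0$ and is uniform in $t\in[0,n]$. We have

$$F'(t)=\varepsilon^2\!\int_0^1\! s^{\mathsf T}H(z+\varepsilon ts+\varepsilon\theta a)\,a\,d\theta,\qquad G'(t)=\varepsilon^2\!\int_0^1\! s^{\mathsf T}H(z+\varepsilon ts+\varepsilon a+\varepsilon\theta b)\,b\,d\theta .$$

Thus $F'(t)=\varepsilon^2(s^{\mathsf T}H(z)a+O(\varepsilon n))$, which gives the first condition in (9).

In case (i), write $r(t)=R_\varepsilon(\varepsilon t)$. As $\varepsilon\to0$, the function $R_\varepsilon(\tau)$ converges to $R(z+\tau s)$ together with its derivative, uniformly near $\tau=0$. So $r'(t)=\varepsilon(\partial_sR(z)+o(1))$.

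In case (ii), put $\psi_\varepsilon(\tau)=\log\int_0^1\varphi''(\tau+\varepsilon\theta)\,d\theta$. Then $\log r(t)=\psi_\varepsilon(2\varepsilon t+\varepsilon)-\psi_\varepsilon(2\varepsilon t)$. Since $\varphi$ is $C^4$, the mean value theorem gives $r(t)=1+o(1)$ and

$$(\log r)'(t)=2\varepsilon^2\big((\log\varphi'')''(0)+o(1)\big).$$

In both cases (9) holds, with $\rho$ a positive constant times $\varepsilon^2$.

Double the chains of Lemma 10, and put $c_{j^-}=\lambda_j$ and $c_{j^+}=\mu_j$. The formulas in its proof show that these weights are polynomially bounded. On paired extensions, $cx$ is the cost considered in that lemma.

To enforce pairing, let $\hat c=-1$ on minus elements and $\hat c=1$ on plus elements. The value $\hat cx$ depends only on the sequence of signs. If this sequence does not alternate, some prefix ending in a minus has an excess of at least two minus signs and is followed by a plus. Interchange these two adjacent signs. All prefix excesses remain nonnegative, and by (3) the value drops by at least a positive constant times $\varepsilon^2$. Repeating this leads to the alternating sequence.

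Hence $\hat cx$ is constant on paired extensions and larger by $\Omega(\varepsilon^2)$ on all others. With weights $c+\Lambda\hat c$ and a sufficiently large, polynomially bounded $\Lambda$, every optimal extension is paired. Lemma 10 completes the reduction. □

It remains to identify the profiles to which neither proposition applies. Call $\Phi$ *elementary* if, up to an affine function,

$$\Phi(y)=\omega\,(p^{\mathsf T}y)^2\qquad\text{or}\qquad\Phi(y)=\omega\,e^{\nu\,p^{\mathsf T}y},\tag{11}$$

where $p\ge0$, $p\ne0$, $\omega>0$ and $\nu\ne0$.

**Lemma 13.** *Let $\Phi$ be a profile whose Hessian has rank one everywhere, and for which conditions* (i) *and* (ii) *of Proposition 12 never hold. Then $\Phi$ is elementary.*

**Proof.** We can write $H(y)=q(y)q(y)^{\mathsf T}$, where $q=H\mathbf 1/\sqrt{\mathbf 1^{\mathsf T}H\mathbf 1}$ is nonnegative, nonzero and differentiable. Then $R=q^{\mathsf T}b/q^{\mathsf T}a$.

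Fix a positive vector $s$. Since (i) fails for all $a$ with $0<a<s$ and $b=s-a$, we obtain

$$\big((\partial_sq)^{\mathsf T}s\big)\,(q^{\mathsf T}a)=(q^{\mathsf T}s)\,\big((\partial_sq)^{\mathsf T}a\big)$$

for an open set of vectors $a$. So $\partial_sq$ is a multiple of $q$. The positive vectors span $\mathbb R^d$, and therefore $q/\|q\|$ is a constant vector $p$.

For every $u$ orthogonal to $p$ we now have $Hu=0$, so $u^{\mathsf T}\nabla\Phi$ is constant. Since $D$ is convex, $\Phi(y)$ is a linear function plus a $C^4$ function $\zeta(p^{\mathsf T}y)$ with $\zeta''>0$. As (ii) fails, $\log\zeta''$ is affine. Integrating twice gives (11). □

**Theorem 14.** *Let $\Phi$ be a profile.*

(a) *If $\Phi$ is elementary, then for every instance with a series–parallel poset, (6) is a complete linear description of $B(P,g)$. An optimal linear extension can be found with $O(n^2)$ arithmetic operations and evaluations of the exponential function.*

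(b) *If $\Phi$ is efficiently computable and not elementary, then it is hard on chains. In particular, $\operatorname{opt}(P,g,c)$ is strongly NP-hard for disjoint unions of chains.*

**Proof.** Part (b) follows from Propositions 11 and 12 and Lemma 13.

For (a), it suffices by Theorem 7 to show that $g$ is collinear. Put $p_S=p^{\mathsf T}v(S)$, which is positive for $S\ne\emptyset$. The affine part of $\Phi$ only adds constants to the brackets in (5).

In the quadratic case, the two brackets are $2\omega p_Bp_J$ and $2\omega p_Ap_J$, up to terms independent of $J$. So we may take $\alpha_{AB}=p_A$ and $\beta_{AB}=p_B$.

In the exponential case, they are $e^{\nu p_B}-1$ and $1-e^{-\nu p_A}$, each multiplied by $\omega e^{\nu(p^{\mathsf T}z+p_J)}$. Both have the sign of $\nu$. So we may take $\alpha_{AB}=|1-e^{-\nu p_A}|$ and $\beta_{AB}=|e^{\nu p_B}-1|$. □

For a single resource, the same argument gives a counterpart of the theorem of Rothkopf and Smith [9] that applies to all algorithms.

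**Corollary 15.** *Let $f$ be a fixed, efficiently computable $C^3$ function on $(0,\infty)$ with $f'>0$. Unless $f$ is affine or of the form $f(t)=\xi+\omega e^{\nu t}$, the problem $1\,|\,\text{chains},\,p_j=p\,|\sum w_jf(C_j)$, with rational $p$ as part of the input, is strongly NP-hard. For $f(t)=t^k$ with rational $k>0$, $k\ne1$, this holds with $p=1$.*

**Proof.** There is a rational $z>0$ with $(\log f')''(z)\ne0$. Give all jobs the length $\varepsilon=1/N$, with $Nz$ integral, and suppose first that the machine starts at time $z$. The objective is $cx$ for $g(I)=\sum_{i=1}^{|I|}f(z+i\varepsilon)$.

Repeat the proof of Proposition 12 with $F(t)=f(z+\varepsilon(2t+1))$ and $G(t)=f(z+\varepsilon(2t+2))$. Here

$$F'(t)=2\varepsilon\big(f'(z)+O(\varepsilon n)\big),\qquad (\log r)'(t)=2\varepsilon^2\big((\log f')''(z)+o(1)\big),$$

and the bracket in (3) is $\Omega(\varepsilon)$. So (9) holds, and pairing can be enforced as before.

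To start at time zero, add $Nz$ isolated jobs with a common weight larger than all others. By (3), they come first in every optimal schedule. Adding a constant to all weights makes them positive. For a power function, rescaling time only multiplies the objective by a constant. □

## 7. Remarks and open questions

Theorem 14 also applies to objectives that are not functions of completion times. In a multiclass $M/M/1$ queue with preemptive priorities, let class $e$ have load $\rho_e$ and service rate $\mu_e$. The expected work present in a set $I$ of top priority classes is $\Phi(v(I))$, where $v_e=(\rho_e,\rho_e/\mu_e)$ and $\Phi(y)=y_2/(1-y_1)$; see [20]. Without constraints, the best priority order for linear holding costs is found by sorting. The Hessian of $\Phi$ has rank two, so the problem becomes strongly NP-hard if the order must respect given chains. The point $z$ is realized by one further class of largest weight. Likewise, a sum of two exponentials with different nonzero rates and positive coefficients is hard on chains, although each summand is elementary.

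The conditions in Propositions 11 and 12 are local. An efficiently computable function is therefore hard as soon as it is a nonelementary profile on some small box. Our results do not classify functions that are pieced together from elementary ones.

Two questions remain. First, does the polynomial algorithm for two-dimensional posets [12,13] extend from the quadratic profile to the exponential one? By Theorem 14, this is the only efficiently computable profile, up to its parameters, whose status on such posets is left open. Second, can smoothness be dropped altogether? A natural test case is to classify all increasing sequences $f(1),f(2),\dots$ by the complexity of minimizing $\sum w_jf(C_j)$ for chains of unit jobs.
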